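# Iterated-Logarithm Convergence of an Affine Scaling Interior Trust Region Method for Strongly Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang and Zhu (Chin. Ann. Math., **29B**(3), 2008, 273–290) safeguard Newton's method for variational inequalities by affine scaling trust region steps on Fukushima's merit function. This paper asks how slow the safeguard can be. A Lipschitz, strongly monotone problem on $\mathbb R^3_+$, smooth in the interior, is constructed with the following property. From an open set of starting points, the method with exact Hessians converges, and its error has exact order $r^{\log^*k}$, where $0<r<1$ and $\log^*$ is the iterated logarithm. Truncation gives $C^\infty$ problems in $\mathbb R^3$ with a common Lipschitz constant, a common modulus of monotonicity and strictly complementary solutions. On the $N$th of them, whose Jacobian has Lipschitz constant $O(r^{-N})$, the method terminates after a number of iterations that is a tower of exponentials of height $N+O(1)$.

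**Keywords** Variational inequality problem, Affine scaling, Trust region, Optimal path, Merit function, Worst-case complexity

**2000 MR Subject Classification** 90C33, 90C51, 90C60

## 1 Introduction

Let $\mathcal S\subseteq\mathbb R^n$ be a polyhedron and let $F:\mathbb R^n\to\mathbb R^n$ be strongly monotone. We study the problem

$$\text{(VIP)}\qquad\text{find } x_*\in\mathcal S \text{ with } \langle F(x_*),x-x_*\rangle\ge0\ \text{ for every } x\in\mathcal S .$$

Newton's method for (VIP) needs a safeguard far from the solution. Taji, Fukushima and Ibaraki [12] use a line search on the merit function of Fukushima [7], and Liang, Xu and Qian [8] use a trust region. Wang and Zhu [13] accept the full Newton step if it reduces the merit function by a fixed factor. Otherwise they move along an affine scaling optimal path, which comes from the work of Coleman and Li [4] and Zhu [14]. They state global convergence and a local quadratic rate, but give no estimate for the phase in between. How fast does the method progress while the Newton steps are rejected, and how long can this last?

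For a Lipschitz, strongly monotone map, the simple projection method converges linearly (see [6, Section 12.1]). We show that the method of [13] admits no elementary bound, already for $\mathcal S=\mathbb R^3_+$. Throughout we assume exact arithmetic and exact Hessians.

We construct one Lipschitz, strongly monotone map, smooth except on a coordinate plane through the solution, for which

$$c_0\,r^{\log^*k}\le\|x_k-x_*\|\le C_0\,r^{\log^*k}\qquad(k\ge1).$$

This holds for all values of the algorithm's parameters, and for all starting points in a nonempty open set that depends on them (Theorem 5.1). The iterates do converge, they remain strictly feasible, and every trust region step is accepted at full length. If each step is shortened by a factor $1-O(\|p_k\|)$, as is customary for interior methods, the error is still at least $c_0/\log k$ (Theorem 5.2). For $C^\infty$ maps that satisfy the hypotheses of the convergence theorems of [13], the same construction postpones the Newton phase by a tower of exponentials (Theorem 6.1).

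The mechanism is as follows. The merit function has a single stationary point on $\mathcal S$, but its restriction to an edge of $\mathcal S$ has a sequence of local minima. To leave one of them, a small slack must grow, and affine scaling can only multiply it by about 2 per iteration. Meanwhile a second slack is squared at every iteration. At the next local minimum the two slacks exchange roles. A wait of $\ell$ iterations therefore causes a wait of about $2^\ell$.

The idea that time spent near one unstable point lengthens the stay near the next is known. It appears in the heteroclinic cycle of May and Leonard [9] and in the exponential lower bound for gradient descent of Du et al. [5]. Anagnostides, Panageas, Patris and Sandholm [2] use it to prove exponential bounds for multiplicative weights and doubly exponential bounds for fictitious play. Megiddo and Shub [10] showed that affine scaling trajectories can follow edges of a polytope, and Allamigeon et al. [1] proved exponential lower bounds for log-barrier methods. The bounds in [1, 2, 5] need growing dimension. The fixed-dimension examples of Cartis, Gould and Toint [3] for Newton's method are polynomial in the inverse accuracy, as are the upper bounds for approximate stationarity that hold for some other interior methods [11]. We know of no earlier non-elementary lower bound for an affine scaling method. The new ingredients are the squaring of a slack, which gives the tower, and the local minima of the merit function on an edge, which allow two slacks to be reused indefinitely.

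Section 2 collects formulas for the merit function and the optimal path, and Section 3 states the algorithm. The test problem is constructed in Section 4, and its convergence rate is determined in Section 5. Section 6 treats smooth problems.

## 2 Preliminaries

From now on $\mathcal S=\mathbb R^n_+$, and $\|\cdot\|$ is the Euclidean norm. In the notation of [13], there are no equality constraints, $A_2=I$, $b_2=0$ and $G=I$. We write $F'$ for the Jacobian and $[\cdot]_+$ for the positive part. The number $\log^*k$ counts how many times $\log_2$ must be applied to $k$ to obtain a value at most 1.

Put $m_i(x)=\min\{x_i,F_i(x)\}$. Fukushima's merit function is

$$f(x)=\max_{w\in\mathcal S}\Big\{\langle F(x),x-w\rangle-\tfrac12\|x-w\|^2\Big\}=\sum_i\Big(F_i(x)m_i(x)-\tfrac12m_i(x)^2\Big).\tag{2.1}$$

**Proposition 2.1** (see [7]) *Each summand in (2.1) is nonnegative on $\mathcal S$, and a point $x\in\mathcal S$ solves (VIP) if and only if $f(x)=0$. On any open set where $F$ is continuously differentiable,*

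$$g(x):=\nabla f(x)=F(x)+(F'(x)^T-I)\,m(x).\tag{2.2}$$

In particular, $g$ is locally Lipschitz wherever $F$ is $C^2$. The *Newton point* $z(x)$ is the solution of (VIP) for the affine map $z\mapsto F(x)+F'(x)(z-x)$.

Let $x>0$. The least squares multipliers [13, (2.17)] at $x$ are $g_i/(1+x_i)$. Given a symmetric matrix $B$ and a radius $\Delta$, the affine scaling subproblem is

$$\min_p\ g^Tp+\tfrac12p^TBp+\tfrac12\sum_i\frac{|g_i|\,p_i^2}{x_i(1+x_i)}\quad\text{s.t.}\quad\|p\|_x^2:=\sum_i\Big(1+\frac1{x_i}\Big)p_i^2\le\Delta^2 .$$

Its solutions, as $\Delta$ varies, form the optimal path. Each solution satisfies, for some $\nu\ge0$,

$$(B+E)p=-g,\qquad \|p\|_x\le\Delta,\qquad\nu(\Delta-\|p\|_x)=0,\tag{2.3}$$

where $E$ is diagonal with entries

$$E_i=\frac{|g_i|}{x_i(1+x_i)}+\nu\,\frac{1+x_i}{x_i}.$$

This is the system (4.1)–(4.2) of [13] with the auxiliary variables eliminated. We take it as the definition of the step, because the eigenvector formula [13, (3.1)] presupposes that the null space of the constraints is spanned by eigenvectors of the model. The multipliers are evaluated at the current iterate, as in [4] and in the proof of [13, Lemma 4.4].

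## 3 Algorithm

We restate the method of [13], merging some of its steps. The matrix $B_k$ is $\nabla^2f(x_k)$. If this Hessian does not exist, $B_k$ may be any element of Clarke's generalized Hessian.

**Algorithm**

**Step 1** Fix $\kappa,\omega\in(0,1)$, $\beta\in(0,\frac12)$, $0<\eta_1<\eta_2<1$, $\Delta_{\max}>0$ and $x_0>0$. Put $k=0$.

**Step 2** Stop if $f(x_k)=0$. Put $d_k=z(x_k)-x_k$. If $f(z(x_k))\le\kappa f(x_k)$, put $x_{k+1}=z(x_k)$, increase $k$ and repeat this step.

**Step 3** Put $\Delta_k=\min\{\|d_k\|,\sigma_k\}$, where $\sigma_0=\|d_0\|$. Compute $(p_k,\nu_k)$ satisfying (2.3) at $x_k$.

**Step 4** Let $\alpha_k$ be the first of $1,\omega,\omega^2,\dots$ for which $x_k+\alpha_kp_k\in\mathcal S$ and

$$f(x_k+\alpha_kp_k)\le f(x_k)+\beta\alpha_k\,g(x_k)^Tp_k .$$

**Step 5** Put $\delta_k=\theta_k\alpha_kp_k$ and $x_{k+1}=x_k+\delta_k$. Here $\theta_k=1$ if $x_k+\alpha_kp_k>0$, and otherwise $\theta_k<1$ is a step-back factor.

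**Step 6** Compute

$$\rho_k=\frac{f(x_k)-f(x_{k+1})}{-g(x_k)^T\delta_k-\frac12\delta_k^TB_k\delta_k},$$

choose the next radius $\sigma_{k+1}$ by the rule [13, (3.6)], increase $k$ and return to Step 2.

The only property of the radius rule that we use is that $\sigma_{k+1}\ge\Delta_k$ whenever $\rho_k\ge\eta_2$ and $\Delta_k<\Delta_{\max}$. We also consider a variant that may step back at every iteration, with a fixed constant $K>0$.

**Step 5′** As in Step 5, but with any $\theta_k\in(0,1]$ such that $1-\theta_k\le K\|p_k\|$ and $x_{k+1}>0$.

A *run* is any sequence produced by admissible choices in these steps. A trust region iteration is called *free* if $\nu_k=0$, and *constrained* otherwise.

## 4 The Test Problem

Let $q\in(0,1)$ and $r=q^{16}$. For $y>0$ we write $y=q^t$ and call $t$ the phase of $y$. Define a continuous function $\bar h$ on $(0,\infty)$ by $\bar h(r^2y)=r^2\bar h(y)$ and

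$$\bar h(y)=\begin{cases}2(1-y),&-15\le t\le3,\\ \text{affine in }y,&3\le t\le15,\\ 2(q^{32}-q^{17}),&15\le t\le17.\end{cases}$$

As $q\to1$, the slope of the middle piece tends to 3 and the phase of its zero tends to 5. Fix $q$ so that $r\ge0.995$, this slope is at most $3.1$, and this phase lies in $(4,6)$.

Round the corners at $t=3,15,17$ by convolution with an even nonnegative mollifier, so narrow that only phases within $\frac14$ of a corner are affected. Extend the result by the same self-similarity and call it $h$. Then $h$ is $C^\infty$ on $(0,\infty)$ and $-2\le h'\le3.1$. Modulo 32, the inequality $h>0$ implies $0<t<6$, and $h>0>h'$ implies $0<t<\frac{13}4$.

For $L\ge1$, put $u(y)=Lh(y)$ and $v(y)=u(ry)/r$ when $y>0$, and put $u=v=0$ when $y\le0$. These functions are never positive at the same point, and

$$u(ry)=rv(y),\qquad v(ry)=ru(y),\tag{4.1}$$

$$u(y)=2L(1-y)\quad(-14\le t\le2),\qquad v(y)=-2L(q-r)\quad(|t|\le\tfrac34).\tag{4.2}$$

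Put $M=7L^2+1$ and $\bar y=4L^2/(1+4L^2)$. Since $4r^2/7>0.565$, we can fix $L$ so large that

$$u(y)\ge2y\quad(1\le t\le\tfrac{13}4),\qquad\bar y>q^{1/2},\qquad\frac{4L^2r^2(M-\frac12)}{M^2}\ge0.56.\tag{4.3}$$

The test problem has $n=3$, $x=(y,a,b)$ and

$$F(y,a,b)=\big(y,\ Ma-u(y),\ Mb-v(y)\big).\tag{4.4}$$

It does not depend on the parameters of the algorithm. We index the components of vectors by $y,a,b$. The letters $c,C$ denote positive constants that depend only on $F$ and on those parameters.

**Lemma 4.1** *The map $F$ is Lipschitz and strongly monotone with modulus $0.51$, and $x_*=0$. If $x\in\mathcal S$ and $y>0$, then*

$$z(x)=\Big(0,\ \frac{[u-yu']_+}M,\ \frac{[v-yv']_+}M\Big),\qquad y\le\|z(x)-x\|\le C\|x\|,\qquad f(z(x))\ge0.56\,y^2 .$$

**Proof** The first interval in (4.2) has length 16. By (4.1), at each $y>0$ one of $u,v$ therefore has slope $-2L$, and its tangent line has value at least $2Lry$ at 0. Hence $u'^2+v'^2\le13.7L^2$, and $F$ is Lipschitz.

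Write the difference of two points as $(\xi,\zeta)\in\mathbb R\times\mathbb R^2$. Its inner product with the difference of the values of $F$ is at least

$$\xi^2+M\|\zeta\|^2-\sqrt{13.7}\,L|\xi|\,\|\zeta\|\ge\Big(1-\frac{13.7}{28}\Big)\xi^2+(M-7L^2)\|\zeta\|^2\ge0.51(\xi^2+\|\zeta\|^2).$$

Since $F(0)=0$, the solution is 0.

The linearized problem is triangular. Solving it gives the formula for $z(x)$ and the bounds on $\|z(x)-x\|$. Finally, $f(0,a,b)=(M-\frac12)(a^2+b^2)$ for $a,b\ge0$, and one of $z_a,z_b$ is at least $2Lry/M$. Now apply (4.3). ∎

Let $T(y,a,b)=r(y,b,a)$. By (4.1), $F(Tx)=TF(x)$ and $f(Tx)=r^2f(x)$. Also $f\ge y^2/2$ on $\mathcal S$. For integers $j$, define

$$\Omega_j=\Big\{x\in\mathcal S\ \Big|\ y\ge r^{j+2},\ \tfrac12r^{2j+1}\le f(x)\le\tfrac12r^{2j-1}\Big\}=T^j\Omega_0,\qquad X_j=(r^j\bar y,0,0).$$

Let $w_j$ stand for the coordinate $a$ if $j$ is even, and for $b$ if $j$ is odd. Since $r^{-5}\le1.1$,

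$$y\ge r^{j+2}\ \text{ and }\ f(x)\le\tfrac12r^{2j-1}\quad\text{imply}\quad f(x)\le0.55\,y^2.\tag{4.5}$$

**Lemma 4.2** (i) *The set $\Omega_0$ is compact, and $X_0$ is its only point at which $yg_y=ag_a=bg_b=0$. Moreover, $f(X_0)=\bar y/2$.*

(ii) *In a neighborhood of $X_0$ we have $g_a<0$, and $f$ is the strictly convex quadratic*

$$f(x)=\tfrac12y^2+\tfrac12\big(Ma-2L(1-y)\big)^2+(M-\tfrac12)b^2+2L(q-r)b.\tag{4.6}$$

(iii) *Let $x\in\mathcal S$, $f(x)\le\frac12r^{2j-1}$ and $i\in\{j,j+1\}$. If $w_i\le r^{j+2}/M$, then $y\notin[q^2r^i,qr^i]$.*

**Proof** (i) A bound on $f$ bounds $y$, and then (2.1) bounds $a$ and $b$. So $\Omega_0$ is compact. By (2.2),

$$g_y=y-u'm_a-v'm_b,\qquad g_a=F_a+(M-1)m_a,\qquad g_b=F_b+(M-1)m_b .$$

On $\mathcal S$, the component $g_a$ has the sign of $F_a$. Thus $ag_a=0$ implies $m_a=0$, unless $a=0$ and $u>0$, in which case $m_a=-u$. The same holds for $b$ and $v$.

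Suppose that all three products vanish at $x\in\Omega_0$. Since $y>0$ and $g_y=0$, one of the two exceptional cases occurs. By (4.1), it suffices to treat $a=0$, $u>0$. Then $v\le0$, so $b=0$ and $y+uu'=0$. In particular $u'<0$.

By (4.5), $y^2+u^2\le1.1y^2$. Hence (4.3) shows that the phase lies in $(0,1)$ modulo 32. There $u$ is affine, and solving $y+uu'=0$ gives $x=X_j$ for some $j$. Direct calculation gives $f(X_j)=r^{2j}\bar y/2$. Since $r<\bar y<1$, the point $X_j$ lies in $\Omega_0$ only for $j=0$.

(ii) The phase of $\bar y$ lies in $(0,\frac12)$. Near $X_0$, both formulas in (4.2) therefore hold, and $F_a<\min\{a,0\}$ and $F_b>b$. Substitution in (2.1) gives (4.6), and $g_a=MF_a<0$.

(iii) Suppose that $y$ lies in the interval. Then $y\ge r^{j+2}$. By (4.1) and (4.3), the component of $F$ belonging to $w_i$ is at most $y-2y=-y$. Hence $f(x)\ge y^2$, which contradicts (4.5). ∎

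Put $C_1=(2M-1)/(2L(q-r))$, and note that $C_1>1$. Fix $\varepsilon_0\le1/(4C_1)$ so small that (ii) holds, with $g_a\le-c$, on the ball of radius $2\varepsilon_0$ about $X_0$. Let $\mathcal N_j$ be the open ball of radius $\varepsilon_0r^j$ about $X_j$.

## 5 Global Convergence Rate

The two lemmas of this section hold with either Step 5 or Step 5′. We write $s=r^j$ and take $j\ge j_0$, where $j_0$ is a sufficiently large constant. We state the estimates for even $j$. For odd $j$, exchange $a$ and $b$. A superscript $+$ marks quantities at the next iterate.

**Lemma 5.1** *Let $x=x_k\in\Omega_j$, $x>0$ and $\sigma_k\ge r^2s$. Then the Newton point is rejected, $x+p>0$, $\alpha_k=1$, $\sigma_{k+1}\ge r^2s$, $f(x^+)<f(x)$ and $\|p\|\le Cs^{3/2}$. Moreover:*

(i) $a/2\le a^+\le3a$ *and* $cb^2\le b^+\le2b$.

(ii) *If the iteration is constrained, then $f(x)-f(x^+)\ge cs^3$.*

(iii) *If the iteration is free, then $x\in\mathcal N_j$ and*

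$$a^+\ge\tfrac54a,\qquad b^+\le\Big(1-\theta+\frac{C_1b}s\Big)b\le\frac b2,\qquad|g_y^+|\le\tfrac12|g_y|,\qquad\|p\|\le C(|g_y|+a+b).$$

**Proof** Lemma 4.1 and (4.5) give $f(z(x))>f(x)$, so the Newton point is rejected. They also give $r^2s\le\Delta\le Cs<\Delta_{\max}$.

By compactness and self-similarity, $\|x\|\le Cs$ and $\|g\|\le Cs$. For the same reasons, $\nabla f$ has Lipschitz constant at most $C$ within distance $cs$ of $\Omega_j$, and $\|B\|\le C$. Since $|p_i|\le\sqrt{x_i}\,\Delta$, we obtain

$$\|p\|\le C\sqrt s\,\Delta\le Cs^{3/2}.\tag{5.1}$$

Thus $1-\theta\le Cs^{3/2}$ under Step 5′. Under Step 5 we shall have $\theta=1$, because $x+p>0$. To prove the bound on $\sigma_{k+1}$, it suffices to show that $\rho_k\ge\eta_2$.

*Case 1: $x\notin\mathcal N_j$.* By Lemma 4.2(i), compactness and self-similarity, $\max_i\sqrt{x_i}\,|g_i|\ge cs^{3/2}$. On the other hand, (2.3) and (5.1) give

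$$\sqrt{x_i}\,|g_i|\le\sqrt{x_i}\,\|Bp\|+(|g_i|+2\nu)\frac{|p_i|}{\sqrt{x_i}}\le(Cs+2\nu)\Delta .$$

Since $\Delta\le Cs$, it follows that $\nu\ge c\sqrt s$. So the iteration is constrained and $\|p\|_x=\Delta$. By (2.3) again,

$$\frac{|p_i|}{x_i}\le\frac{|g_i+(Bp)_i|}\nu\le C\sqrt s\le\frac12,\qquad -g^Tp\ge\nu\Delta^2-C\|p\|^2\ge c\sqrt s\,\Delta^2 .$$

The first estimate gives $x+p>0$ and (i). The second, together with (5.1), gives $\|p\|^2\le C\sqrt s\,|g^Tp|$. Hence, for $0<\theta\le1$, the actual and the predicted reductions along $\theta p$ both equal $-\theta g^Tp\,(1+O(\sqrt s))$. Therefore $\alpha_k=1$ and $\rho_k\ge\eta_2$, and the reduction is at least $cs^{5/2}$.

*Case 2: $x\in\mathcal N_j$.* By (5.1), $f$ is a quadratic on the segment $[x,x+p]$. Its Hessian $B$ is that of (4.6). Here $g_a\le-cs$ and $g_b=(2M-1)b+2L(q-r)s$.

Since $\|Bp\|\le Cs^{3/2}$, row $a$ of (2.3) reads

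$$\Big(\frac{|g_a|}{1+a}+\nu(1+a)\Big)\frac{p_a}a=|g_a|\big(1+O(\sqrt s)\big).$$

So $0<p_a\le2a$, and $p_a\ge a/2$ if $\nu=0$.

Row $b$ is decoupled from the others. It gives $p_b=-g_b/(2M-1+E_b)$, which is negative and increases with $\nu$. For $\nu=0$,

$$b+p_b=b^2\,\frac{2M-1-2L(q-r)s}{(2M-1)b(1+b)+g_b}\in\Big[cb^2,\ \frac{C_1b^2}s\Big].$$

Also $|p_y|<y$ by (5.1). These estimates give $x+p>0$ and (i). As $C_1b/s\le\frac14$ on $\mathcal N_j$, they also give the bounds on $a^+$ and $b^+$ in (iii).

From (2.3) we have $0<p^TBp\le-g^Tp$. Consequently

$$f(x)-f(x+\theta p)\ge-\tfrac\theta2\,g^Tp\qquad(0<\theta\le1).$$

Thus $\alpha_k=1$. Also $\rho_k=1$, because $f$ is quadratic on the segment. Since $|g_a|,g_b,y\ge cs$,

$$-g^Tp\ge c\|p\|^2+cs\Big(\frac{p_a^2}a+\frac{p_b^2}b\Big)\ge cs\|p\|_x^2 .$$

If $\nu>0$, then $\|p\|_x=\Delta\ge r^2s$, which proves (ii).

Finally let $\nu=0$. Row $y$ of (2.3) is $(B_{yy}+E_y)p_y=-g_y-B_{ya}p_a$, and this gives the bound on $\|p\|$ in (iii). It also gives

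$$g_y^+=g_y+\theta(Bp)_y=(1-\theta)g_y-\theta E_yp_y,$$

where $|E_yp_y|\le|g_y|\,|p_y|/y\le C\sqrt s\,|g_y|$. Hence $|g_y^+|\le|g_y|/2$. ∎

We say that a run *enters stage $j$* at index $k$ if the following conditions hold at $x_k$:

$$x_k\in\Omega_j,\qquad x_k>0,\qquad\sigma_k\ge r^2s,\qquad y>qs,\qquad\ell_j:=\log_2\frac s{w_j}\ge s^{-4}.\tag{5.2}$$

**Lemma 5.2** *Suppose that a run enters stage $j\ge j_0$ at index $k$. Then it enters stage $j+1$ at an index $k'$ such that $x_k,\dots,x_{k'-1}\in\Omega_j$ and*

$$\ell_j/4\le k'-k\le C\ell_j,\qquad\ell_{j+1}\ge\ell_j^{5/4}.$$

*With Step 5, we also have $\ell_{j+1}\ge2^{\sqrt{\ell_j}}$.*

**Proof** Write $\ell=\ell_j$. Let $k'\le\infty$ be the first index after $k$ at which $f\le rs^2/2$. By Lemma 5.1(ii), at most $m=C/s\le C\ell^{1/4}$ iterations are constrained while the run stays in $\Omega_j$. By (5.1), a single step cannot jump over either interval in Lemma 4.2(iii).

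*The run waits for $a$.* Put $R=\lceil\ell/4\rceil$. We claim that $x_{k+i}\in\Omega_j$ and $y_{k+i}>qs$ for $0\le i\le R$. If this holds before index $k+i$, then Lemma 5.1(i) gives

$$a_{k+i}\le3^i2^{-\ell}s\le2^{-\ell/2}s\le r^2s/M.\tag{5.3}$$

Lemma 4.2(iii) now gives $y_{k+i}>qs$. Therefore $f(x_{k+i})>rs^2/2$ and $x_{k+i}\in\Omega_j$. This proves the claim and shows that $k'>k+R$.

*The slack $b$ collapses.* These $R$ iterations contain a block of $P$ consecutive free ones, where

$$P\ge\frac{R-m}{m+1}\ge c\,\ell^{3/4}.$$

Number the iterations of the block by $i=0,\dots,P-1$. By Lemma 5.1(iii) and (5.3), each of $|g_y|,a,b$ is at most $Cs2^{-i}$ at iteration $i$. So is $\|p\|$, and hence $b^+\le C2^{-i}b$. At the end of the block we get

$$\Lambda:=\log_2(s/b)\ge\tfrac12P(P-1)-CP\ge c\,\ell^{3/2}.$$

With Step 5 we have $\theta=1$. The quantity $C_1b/s$ starts at or below $\frac14$, and each iteration of the block takes it to at most its square. In this case $\Lambda\ge2^P$.

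*The stage ends.* After the block, a free iteration in $\Omega_j$ decreases $b$, and a constrained one at most doubles it. Thus $b\le2^{m-\Lambda}s\le r^2s/M$. By induction, Lemma 4.2(iii) with $i=j+1$ keeps $y>qrs$ up to and including index $k'$. In particular, the run stays in $\Omega_j$ before $k'$.

A free iteration multiplies $a$ by at least $\frac54$, a constrained one multiplies it by at least $\frac12$, and $a\le Cs$ throughout. So there are at most $C(\ell+m)$ free iterations, and $k'-k\le C\ell$.

At $k'$ we have $y>qrs$, which gives $f>r^3s^2/2$ and $x_{k'}\in\Omega_{j+1}$. Moreover,

$$\ell_{j+1}\ge\Lambda-m-1\ge\ell^{5/4}\ge s^{-5}\ge(rs)^{-4}.$$

Hence (5.2) holds for $j+1$. With Step 5, $\ell_{j+1}\ge2^P-m-1\ge2^{\sqrt\ell}$. ∎

Let $\mathcal U$ be the union over $j\ge j_0$ of the open sets

$$\Big\{x>0\ \Big|\ \tfrac12r^{2j+1}<f(x)<\tfrac12r^{2j-1},\ y>qr^j,\ w_j<r^j2^{-r^{-4j}}\Big\}.$$

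The $j$th set contains all positive points close enough to $X_j$. So $\mathcal U$ is nonempty and has the solution in its closure. Below, $c_0$ and $C_0$ may also depend on $x_0$, but not on the choices made during the run.

**Theorem 5.1** *Apply the Algorithm to (4.4) with $x_0\in\mathcal U$. Every run is infinite and strictly feasible, rejects all Newton points, and has $\alpha_k=\theta_k=1$. It converges to $x_*=0$, and*

$$c_0\,r^{\log^*k}\le\|x_k-x_*\|\le C_0\,r^{\log^*k}\qquad(k\ge1).$$

**Proof** Since $\sigma_0=\|d_0\|\ge y_0$, the run enters some stage at index 0. By Lemma 5.2, it enters each later stage $j$ at a finite index $k_j$, and $x_k\in\Omega_j$ for $k_j\le k<k_{j+1}$. For these $k$ we have $cr^j\le\|x_k\|\le Cr^j$, and Lemma 5.1 applies. It remains to show that

$$\log^*k_j=j+O(1).\tag{5.4}$$

Put $e_j=\ell_j^{1/4}$, which is at least 4. Lemma 5.2 gives $e_{j+1}\ge2^{e_j^2/4}\ge2^{e_j}$ and $k_{j+1}\ge\ell_j/4\ge e_j$. Hence $\log^*k_j\ge j-O(1)$.

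Conversely, Lemma 5.1(i) gives $\min\{a^+,b^+\}\ge c\min\{a,b\}^2$ at every iteration. Thus $\ell_j\le C_02^{k_j}$, and $k_{j+1}\le k_j+C_02^{k_j}$. For large $j$ this implies $4k_{j+1}\le2^{4k_j}$. Hence $\log^*k_j\le j+O(1)$. ∎

The set $\mathcal U$ is thin, but the starting point determines only the first wait. All later small slacks are produced by the algorithm. Stepping back at every iteration does not restore a polynomial rate.

**Theorem 5.2** *Replace Step 5 by Step 5′. Every run for (4.4) with $x_0\in\mathcal U$ converges to $x_*$, and $\|x_k-x_*\|\ge c_0/\log k$ for $k\ge2$.*

**Proof** Convergence follows from Lemma 5.2 as before. That lemma also gives $\log\ell_j\ge c_0(5/4)^j$. If $k_j\le k<k_{j+1}$ and $j$ is not the first stage, then $k\ge\ell_{j-1}/4$. Hence $\log k\ge c_0(5/4)^j\ge c_0r^{-j}$, whereas $\|x_k\|\ge r^{j+2}$. The first stage is covered by decreasing $c_0$. ∎

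## 6 Onset of the Local Convergence

The map (4.4) is not differentiable at its solution, so the local theory of Newton's method does not apply to it. We now remove the singularity and determine when the Newton phase begins.

Fix a $C^\infty$ function $\phi$ with $\frac34\le\phi'\le1$, such that $\phi(y)=y$ for $y\ge\frac12$ and $\phi'(y)=\frac34$ for $y\le\frac14$. Then $\phi(0)>0$.

For even $N>0$, let $u_N=u$ and $v_N=v$ on $y\ge r^N$. On $y\le r^N$, put

$$u_N(y)=2L(r^N-y),\qquad v_N(y)=-2L(q-r)r^N .$$

Define

$$F_N(y,a,b)=\big(r^N\phi(y/r^N),\ Ma-u_N(y),\ Mb-v_N(y)\big).$$

By (4.1) and (4.2), $F_N=F$ on $y\ge q^{3/4}r^N$.

**Theorem 6.1** (i) *The maps $F_N$ are $C^\infty$ on $\mathbb R^3$, strongly monotone with modulus $0.51$, and Lipschitz with a constant independent of $N$. The Jacobian $F_N'$ has Lipschitz constant at most $Cr^{-N}$. The solution $x_*^N=(0,2Lr^N/M,0)$ is strictly complementary.*

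(ii) *Fix $x_0\in\mathcal U$. For all large even $N$, every run of the Algorithm for $F_N$ stops at $x_*^N$, at an index $k(N)$ satisfying*

$$\log^*k(N)=N+O(1).$$

*Moreover, $\|x_k-x_*^N\|\ge r^N/2$ for all $k\le k(N)-2$.*

**Proof** (i) The two definitions of $u_N$ and $v_N$ agree near $y=r^N$, so $F_N$ is $C^\infty$. Where $y\ge r^N/2$, the estimate in Lemma 4.1 applies to the Jacobian. Elsewhere $u_N'^2+v_N'^2=4L^2$ and $\phi'\ge\frac34$, and the same estimate holds because $\frac34-\frac4{28}>0.51$.

The Lipschitz bounds follow from $|u'|+|v'|\le C$ and $|u''|+|v''|\le C/y$. Finally,

$$F_N(x_*^N)=\big(r^N\phi(0),\ 0,\ 2L(q-r)r^N\big).$$

So $x_*^N$ solves the problem, and it is strictly complementary.

(ii) Suppose that $y=0$ or $r^N/2\le y\le r^N$. Solving the triangular linearized problem shows that the Newton point for $F_N$ is $x_*^N$. It has merit zero and is accepted. If $y\ge r^N$, the Newton point is the one in Lemma 4.1, and its first coordinate is zero. In these cases, once a Newton point is accepted, the run reaches $x_*^N$ after at most one further iteration.

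As long as $y\ge r^N$ and the Newton points are rejected, the run for $F_N$ is also a run for $F$. Indeed, by (5.1), the next trial point has $y\ge q^{1/2}r^N$, and the two maps agree near it. Extend this initial segment to a full run for $F$, with entrance indices $k_j$.

At index $k_{N+1}$ that run has $y<r^N$. Its first iterate with $y\le r^N$ has $y\ge q^{1/2}r^N>r^N/2$. So the run for $F_N$ accepts a Newton point at an index no larger than $k_{N+1}$, and $k(N)\le k_{N+1}+2$. All iterates up to the first acceptance have $y\ge r^N/2$, which proves the last assertion.

For the lower bound, let $f_N$ be the merit function of $F_N$, and let $z$ be the Newton point of an iterate with $y\ge r^N$. Then $\|z\|\le Cy$ and $\|F_N(z)-F(z)\|\le Cr^N$. The derivative of the $i$th summand of (2.1) with respect to $F_i$ is $m_i$. Therefore

$$f_N(z)\ge f(z)-Cyr^N\ge0.56\,y^2-Cyr^N .$$

By (4.5), the point $z$ is rejected in all stages $j\le N-N_0$, where $N_0$ is a constant. Hence $k(N)\ge k_{N-N_0+1}$, and (5.4) completes the proof. ∎

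The problems in Theorem 6.1 meet the condition $\|G\|<2\mu$ of [13, Theorem 5.1], since $G=I$ and $\mu=0.51$. Their merit functions therefore have compact level sets in $\mathcal S$ (see [13, Proposition 5.1]). The rank condition A3 of [13] holds because $A_2=I$. On these problems the projection method reaches the accuracy $\varepsilon=r^N/4$ in $O(\log(1/\varepsilon))$ iterations, while the Algorithm needs a tower of height $\Theta(\log(1/\varepsilon))$.

Our results concern scaling by the current slacks, regardless of the signs of the multipliers. They do not apply to the method of Coleman and Li [4] itself, which uses a second scaling to leave a constraint whose multiplier is negative. The proof also uses the bound $\Delta_k\le\|d_k\|$ of Step 3. We do not know whether Theorem 5.1 holds without that bound, or whether a convergent run can be equally slow in dimension two.
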